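# Dirichlet versus log-ratio kernel density estimation on the simplex with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baraket et al. (2026) observed in simulations that their inverse probability weighted Dirichlet kernel density estimator outperforms its log-ratio competitors for certain target densities. We ask for which densities this happens, and by how much. Each estimator is given its best bandwidth and is judged by its integrated squared error on the $d$-dimensional simplex. For every bounded density other than the uniform, the Dirichlet estimator gains at most a factor of order $(\log n)^{4d/(d+4)}$. No smoothness is assumed, and the exponent is sharp. In the other direction, it can lose a power of $n$. The main tool is a two-sided bound that gives the order of the integrated squared bias of the Dirichlet estimator for every square-integrable target and every bandwidth in $(0,1]$. Exact rates follow for all finite Dirichlet mixtures with parameters at least one. For the first target density in the simulations of Baraket et al., the ranking reverses as $n\to\infty$: the rates are $n^{-7/12}$ for the Dirichlet estimator and $(n^{-1}\log n)^{2/3}$ for the log-ratio estimators.

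## 1. Introduction

There are two classical ways to smooth compositional data, both going back to Aitchison and Lauder [1]. One averages Dirichlet kernels directly on the simplex. The other maps the data to Euclidean space by log-ratios, smooths them with a Gaussian kernel, and maps the estimate back. The two methods were compared numerically in [1, 5].

The theory of the Dirichlet estimator has been developed under smoothness assumptions. Bias and variance expansions for twice continuously differentiable targets are due to Chen [6] in dimension one and to Ouimet and Tolosana-Delgado [14] in general. Bertin and Klutchnikoff [4] and Bertin et al. [3] studied the worst-case risk over Hölder balls. On the transformation side, it is known that the variance blows up at the boundary; see Geenens [11] for the unit interval. These results do not rank the two estimators at a given density of unrestricted smoothness.

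Baraket et al. [2] extended both estimators to responses that are missing at random (MAR), using inverse probability weighting (IPW). They simulated from two Dirichlet mixtures, and in every configuration the Dirichlet estimator had the smaller integrated squared error (ISE). They concluded that it does better for certain target densities. This raises the question studied here: *which densities are these, and how large can the advantage be?*

The answer is asymmetric. Outside the uniform density, the advantage of the Dirichlet estimator is at most a power of $\log n$, whereas its disadvantage can be a power of $n$. The two targets of [2] fall on opposite sides. To our knowledge, these statements are new even for complete data and $d=1$.

A comparison at each individual density requires a lower bound on the bias of the Dirichlet estimator that holds for every function and every single bandwidth. Approximation theorists call such a bound a strong converse inequality, after Ditzian and Ivanov [8], and we borrow their use of a Voronovskaya-type expansion. The closest results we know concern the Bernstein–Durrmeyer operator [7, 9], which is diagonal in a basis of orthogonal polynomials. The Dirichlet operator is only triangular in that basis. We compensate with a contraction estimate, obtained by combining the Cramér–Rao inequality with the neo-classical inequality of Hara and Hino [12].

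Section 2 defines the estimators and Section 3 lists the assumptions. Section 4 states the results, and Section 5 applies them to the two targets of [2]. Section 6 discusses what remains open. The proofs are in Section 7 and rely on the lemmas of Section 8.

## 2. Definitions and notation

Let $\mathcal S_d=\{s\in[0,1]^d:\|s\|_1\le1\}$, and put
$$
s_{d+1}=1-\|s\|_1,\qquad \omega(s)=s_1\cdots s_{d+1}.
$$
The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mathcal S_d)$ with Lebesgue measure.

The triples $(X_i,Y_i,\delta_i)$, $i\le n$, are independent and identically distributed. The covariate $X_i\in\mathbb R^p$ is always observed. The response $Y_i\in\mathcal S_d$ has density $f$ and is observed when $\delta_i=1$. The MAR condition is $\mathsf P(\delta_i=1\mid X_i,Y_i)=\pi(X_i)$. The weights are
$$
W_i=\delta_i/\hat\pi_i,
$$
where $\hat\pi_i\in(0,1]$ is a function of $\mathcal X_n=(X_j,\delta_j)_{j\le n}$. This covers known propensities, estimated propensities, and complete data.

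For $b\in(0,1]$, write $N=1/b$. Let $\kappa_b(s,\cdot)$ be the Dirichlet density with parameters $(Ns_i+1)_{i\le d+1}$. Fix an invertible $d\times d$ matrix $A$, and let
$$
T(s)=A\,\big(\log(s_i/s_{d+1})\big)_{i\le d}.
$$
The additive and isometric log-ratio maps are two choices of $A$. With $\varphi_b$ the $\mathcal N_d(0,bI)$ density, set
$$
\gamma_b(s,y)=\varphi_b\big(T(s)-T(y)\big)\,|\det A|/\omega(s).
$$
The estimators compared in [2] are
$$
\hat f^{\rm Dir}_{b}(s)=\frac1n\sum_{i=1}^nW_i\,\kappa_b(s,Y_i),\qquad
\hat f^{\rm lr}_{b}(s)=\frac1n\sum_{i=1}^nW_i\,\gamma_b(s,Y_i).
$$
Their smallest ISEs are
$$
I_n^{\rm Dir}=\inf_{0<b\le1}\|\hat f_b^{\rm Dir}-f\|^2,\qquad I_n^{\rm lr}=\inf_{0<b\le1}\|\hat f_b^{\rm lr}-f\|^2 .
$$
The infimum is taken sample by sample, so a lower bound on $I_n$ applies to every bandwidth selector, including cross-validation. The associated integral operators are
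$$
D_bv(s)=\int\kappa_b(s,y)v(y)\,dy,\qquad G_bv(s)=\int\gamma_b(s,y)v(y)\,dy .
$$

Let $\Pi_k$ be the space of polynomials of degree at most $k$. Let $P_k$ be the orthogonal projection onto $\mathcal V_k=\Pi_k\ominus\Pi_{k-1}$, with $P_{\le k}=\sum_{j\le k}P_j$ and $P_{>k}=I-P_{\le k}$. Put $\lambda_k=k(k+d)$. Two quantities govern the results:
$$
\Omega(f,b)=\Big\{\sum_{k\ge1}\min(1,b\lambda_k)^2\|P_kf\|^2\Big\}^{1/2},\qquad
\ell(t)=\int_{\{\omega\ge1/t\}}\frac{f(s)}{\omega(s)}\,ds .
$$
The first measures smoothness, and the second measures mass near the boundary. Note that
$$
\Omega(f,b)\ge b\|f-P_0f\|,\qquad \Omega(f,b')\le t\,\Omega(f,b)\quad\text{if } b'\le tb,\ t\ge1. \tag{2.1}
$$
Let $\mathcal H$ be the set of $f$ with $\sum_k\lambda_k^2\|P_kf\|^2<\infty$. For a continuous density, let $m(f)\in\{0,\dots,d\}$ be the largest number of zeros among $s_1,\dots,s_{d+1}$ at a point where $f(s)>0$.

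We write $u\ll v$ for $u\le Cv$, and $u\asymp v$ when $u\ll v\ll u$. In statements about arbitrary functions, the constants depend only on $d$ and $A$. Elsewhere they may also depend on the law of the data. They never depend on $n$ or $b$. The relation $U_n\asymp_{\mathsf P}v_n$ means that $U_n/v_n$ and $v_n/U_n$ are both $O_{\mathsf P}(1)$. Finally, $r_n=n^{-2/(d+4)}$.

## 3. Assumptions

- **(A1)** The conditional densities $f(y\mid x)$ are bounded uniformly in $(x,y)$.
- **(A2)** The propensity $\pi$ is bounded away from zero.
- **(A3)** $\max_iW_i=O_{\mathsf P}(1)$ and $n^{-1}\sum_i|W_i-\delta_i/\pi(X_i)|=O_{\mathsf P}(r_n)$.

Assumptions (A1) and (A2) are contained in those of [2]. For complete data, the three assumptions require only that $f$ be bounded, since $X_i$ can then be taken constant. When $\pi$ is known, (A3) follows from (A2). It also holds for $p\le d$ if $\min_i\hat\pi_i$ is bounded away from zero in probability and the mean absolute error of the $\hat\pi_i$ is $O_{\mathsf P}(n^{-2/(p+4)})$. This is the Nadaraya–Watson rate used in [2].

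## 4. Main results

### 4.1. Results for the Dirichlet estimator

**Theorem 4.1 (Integrated bias).** *For all $f\in L^2(\mathcal S_d)$ and $b\in(0,1]$,*
$$
\|D_bf-f\|\asymp\Omega(f,b),
$$
*with constants depending only on $d$.*

**Theorem 4.2 (Integrated squared error).** *Suppose that (A1)–(A3) hold and that $f$ is not uniform. Then*
$$
I_n^{\rm Dir}\asymp_{\mathsf P}R_n(f):=\inf_{0<b\le1}\big\{\Omega(f,b)^2+n^{-1}b^{-d/2}\big\}.
$$
*Moreover, $R_n(f)\asymp n^{-4/(d+4)}$ if $f\in\mathcal H$, and $n^{4/(d+4)}R_n(f)\to\infty$ otherwise.*

Thus $\mathcal H$, which contains $C^2(\mathcal S_d)$, describes exactly the bounded densities for which the rate $n^{-4/(d+4)}$ of [14] is attained.

### 4.2. Results for the log-ratio estimator

**Proposition 4.3 (Integrated bias).** *For all $f\in L^2(\mathcal S_d)$ and $b\in(0,1]$,*
$$
\|G_bf-f\|\ll\Omega(f,b)+b\|f\|.
$$
*If $f$ is a density, there is also a constant $c_f>0$ such that $\|G_bf-f\|\ge c_fb$.*

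**Proposition 4.4 (Integrated squared error).** *Suppose that (A1)–(A3) hold. For every deterministic sequence $b_n\in(0,1]$,*
$$
\|\hat f^{\rm lr}_{b_n}-f\|^2=O_{\mathsf P}\big(\|G_{b_n}f-f\|^2+\ell(n^2)\,n^{-1}b_n^{-d/2}\big).
$$
*If $f$ is Hölder continuous of some positive order and $\|G_bf-f\|\ll b$, then*
$$
I_n^{\rm lr}\asymp_{\mathsf P}\big\{n^{-1}(\log n)^{m(f)}\big\}^{4/(d+4)} .
$$

### 4.3. Comparison of the estimators

**Theorem 4.5 (Largest advantage of the Dirichlet estimator).** *Suppose that (A1)–(A3) hold and that $f$ is not uniform.*

*(a) There is a deterministic sequence $b_n'$ such that*
$$
\frac{I_n^{\rm lr}}{I_n^{\rm Dir}}\le\frac{\|\hat f^{\rm lr}_{b'_n}-f\|^2}{I_n^{\rm Dir}}=O_{\mathsf P}\big(\ell(n^2)^{4/(d+4)}\big)=O_{\mathsf P}\big((\log n)^{4d/(d+4)}\big).
$$
*In particular, the ratio is $O_{\mathsf P}(1)$ whenever $\int f/\omega<\infty$.*

*(b) If $f\in\mathcal H$ is Hölder continuous, then*
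$$
I_n^{\rm lr}/I_n^{\rm Dir}\asymp_{\mathsf P}(\log n)^{4m(f)/(d+4)}.
$$
*Hence the exponent $4d/(d+4)$ is attained by every non-uniform $C^2$ density that is positive at a vertex.*

**Theorem 4.6 (Dirichlet mixtures).** *Suppose that (A1)–(A3) hold. Let $f$ be a non-uniform finite mixture, with positive weights, of Dirichlet densities whose parameters are all at least $1$. Let $1+a$ be the smallest parameter exceeding $1$. Then*
$$
I_n^{\rm lr}\asymp_{\mathsf P}\big\{n^{-1}(\log n)^{m(f)}\big\}^{4/(d+4)},\qquad
I_n^{\rm Dir}\asymp_{\mathsf P}
\begin{cases}
n^{-(4a+2)/(4a+2+d)},& a<1/2,\\
n^{-4/(d+4)}(\log n)^{d/(d+4)},& a=1/2,\\
n^{-4/(d+4)},& a>1/2.
\end{cases}
$$
*Here $m(f)$ is the largest number of parameters equal to $1$ in a single component, capped at $d$.*

A single parameter in $(1,3/2)$ therefore makes the log-ratio estimator better by a power of $n$.

**Remark 1.** The uniform density is a true exception, because $D_b$ reproduces constants. With known propensities, $b=1$ gives $I_n^{\rm Dir}=O_{\mathsf P}(1/n)$, while Proposition 4.4 applies to $I_n^{\rm lr}$ with $m(f)=d$.

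**Remark 2.** The comparison has to be made in probability. If $\int f/\omega=\infty$, Lemma 8.6(c) shows that the *mean* ISE of the log-ratio estimator is infinite for all $n$ and $b$.

## 5. Application to the two simulation models

The targets in [2] have $d=2$:

- Model I: $0.4\,\mathrm{Dirichlet}(1.3,1.6,1)+0.6\,\mathrm{Dirichlet}(1.7,1.2,2.5)$.
- Model II: $0.4\,\mathrm{Dirichlet}(4,1,2)+0.6\,\mathrm{Dirichlet}(1,3,2)$.

For complete data, or for any missingness mechanism and weights satisfying (A1)–(A3), Theorem 4.6 gives the following orders.

| Target | $a$ | $m(f)$ | $I_n^{\rm Dir}$ | $I_n^{\rm lr}$ | $I_n^{\rm lr}/I_n^{\rm Dir}$ |
|---|---|---|---|---|---|
| Model I | $1/5$ | $1$ | $n^{-7/12}$ | $(n^{-1}\log n)^{2/3}$ | $n^{-1/12}(\log n)^{2/3}$ |
| Model II | $1$ | $1$ | $n^{-2/3}$ | $(n^{-1}\log n)^{2/3}$ | $(\log n)^{2/3}$ |

The ranking found in [2] persists for Model II and reverses for Model I. The Model I density is Hölder continuous of order $1/5$ and no better, so the Hölder bounds of [3] give only the rate $n^{-1/6}$ for it.

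These limits do not contradict the simulations, which stop at $n=800$. The function $n^{-1/12}(\log n)^{2/3}$ increases until $n=e^8\approx3000$. The simulations also integrate over a grid that omits a boundary strip, and they use logistic propensities with unbounded covariates, which are not covered by (A2).

## 6. Summary and outlook

Under (A1)–(A3), the asymptotic choice between the two estimators is decided by the target density and not by the missingness. The log-ratio estimator pays in variance, by at most a power of $\log n$, when mass reaches the boundary. The Dirichlet estimator pays in bias, by as much as a power of $n$, when the density is singular there.

Our results concern orders of magnitude, so they do not locate the sample size at which the Model I ranking reverses. The upper bounds use bandwidths that depend on $f$, and we have not shown that cross-validation attains them. Unbounded densities and other loss functions are also left open.

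## 7. Proofs

For $i\ne j$ in $\{1,\dots,d+1\}$, let $\partial_{ij}$ be the derivative in the direction $e_i-e_j$ in the coordinates $(s_1,\dots,s_{d+1})$, and set $\partial_{ii}=0$. Define
$$
\Lambda_{ij}g=-\partial_{ij}(s_is_j\partial_{ij}g),\qquad \Lambda=\sum_{i<j}\Lambda_{ij},\qquad B=\sum_{i<j}(s_j-s_i)\partial_{ij},\qquad L=\tfrac12(B-\Lambda).
$$
The vector field $B$ has components $1-(d+1)s_i$, and $Lf$ is the leading bias coefficient in [2, 14].

We use the following classical fact [10, Section 5.3]. For $\beta\in[0,\infty)^{d+1}$, the orthogonal polynomials of degree $k$ for the weight $s^\beta$ are eigenfunctions of
$$
g\mapsto-s^{-\beta}\sum_{i<j}\partial_{ij}(s^\beta s_is_j\partial_{ij}g),
$$
with eigenvalue $k(k+|\beta|+d)$. In particular, $\Lambda=\lambda_k$ on $\mathcal V_k$. Integration by parts also gives
$$
\sum_{i<j}\int s_is_j(\partial_{ij}g)^2s^\beta\,ds\le k(k+|\beta|+d)\int g^2s^\beta\,ds,\qquad g\in\Pi_k. \tag{7.1}
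$$

The Dirichlet moment formula shows that $D_b\Pi_k\subset\Pi_k$. More precisely, for $g\in\Pi_k$ and modulo $\Pi_{k-1}$,
$$
D_bg\equiv\frac{N^k}{(N+d+1)\cdots(N+d+k)}\,g,\qquad Lg\equiv-\tfrac12\{\lambda_k+(d+1)k\}\,g. \tag{7.2}
$$
So the only polynomials annihilated by $I-D_b$, or by $L$, are the constants.

### 7.1. Proof of Theorem 4.1

Put $\varepsilon=\|f-D_bf\|$. By Lemma 8.2, the operators $D_b$ are uniformly bounded on $L^2$.

*High degrees.* Choose $k_0\ge1$ with $\lambda_{k_0+1}\ge2(d+1)!$. Let $k\ge k_0$ and $\lambda=\lambda_{k+1}$. Since $D_b$ preserves $\Pi_k$,
$$
P_{>k}(f-D_bf)=P_{>k}f-P_{>k}D_bP_{>k}f .
$$
Lemma 8.3 gives $\varepsilon\ge(1-\vartheta)\|P_{>k}f\|$, where $\vartheta^2=\{1+(d+1)!\,b\}/(1+b\lambda)$. Now
$$
1-\vartheta\ge\frac{1-\vartheta^2}2\ge\frac{b\lambda}{4(1+b\lambda)}\ge\frac{\min(1,b\lambda)}8,
$$
and therefore
$$
\|P_{>k}f\|\le\frac{8\varepsilon}{\min(1,b\lambda_{k+1})},\qquad k\ge k_0. \tag{7.3}
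$$

*Small bandwidths.* By Lemmas 8.4 and 8.5, there is $\eta\in(0,(d+1)^{-1/2}]$, depending only on $d$, such that
$$
\|g-D_bg\|\asymp b\|\Lambda g\|\qquad\text{for } g\in\Pi_k,\quad k\sqrt b\le\eta. \tag{7.4}
$$
Let $b\le b_0:=(\eta/k_0)^2$, $k=\lfloor\eta/\sqrt b\rfloor\ge k_0$ and $g=P_{\le k}f$. We have $b\lambda_j\le1$ for $j\le k$ and $b\lambda_j\ge\eta^2$ for $j>k$. Hence
$$
\Omega(f,b)\asymp\|P_{>k}f\|+b\|\Lambda g\|.
$$
By (7.4), $\varepsilon\ll\|P_{>k}f\|+\|g-D_bg\|\ll\Omega(f,b)$. Conversely, (7.3) gives $\|P_{>k}f\|\ll\varepsilon$, and then (7.4) gives
$$
b\|\Lambda g\|\ll\|g-D_bg\|\ll\varepsilon+\|P_{>k}f\|\ll\varepsilon .
$$

*Large bandwidths.* For $b\in[b_0,1]$, we have $\Omega(f,b)\asymp\|f-P_0f\|$, and clearly $\varepsilon\ll\|f-P_0f\|$. By (7.3), $\|P_{>k_0}f\|\ll\varepsilon$, so $\|(I-D_b)P_{\le k_0}f\|\ll\varepsilon$. On the finite-dimensional space $\Pi_{k_0}\ominus\Pi_0$, the map $I-D_b$ is injective by (7.2) and continuous in $b$. Compactness of $[b_0,1]$ yields $\|P_{\le k_0}f-P_0f\|\ll\varepsilon$. Thus $\|f-P_0f\|\ll\varepsilon$. $\square$

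### 7.2. Proof of Theorem 4.2

Theorem 4.1 and (2.1) give $\|D_bf-f\|\asymp\Omega(f,b)\gg b$. The first claim now follows from Lemma 8.7.

As $b\downarrow0$, the ratio $\Omega(f,b)/b$ increases to $(\sum_k\lambda_k^2\|P_kf\|^2)^{1/2}$. If this limit is finite, then $\Omega(f,b)\asymp b$ and $R_n(f)\asymp r_n^2$. If it is infinite, then for every $M$ we have $\Omega(f,b)\ge Mb$ near $b=0$, and $\Omega(f,b)$ is bounded below elsewhere. It follows that $\liminf R_n(f)/r_n^2\gg M^{2d/(d+4)}$ for every $M$.

Finally, if $f\in C^2(\mathcal S_d)$, integration by parts gives $P_k\Lambda f=\lambda_kP_kf$, so $f\in\mathcal H$. $\square$

### 7.3. Proof of Proposition 4.3

For $z\in\mathbb R^d$, let $\tau_zs=T^{-1}(T(s)+z)$. Its coordinates are proportional to $s_ie^{\zeta_i}$, where $\zeta=A^{-1}z$ and $\zeta_{d+1}=0$. Hence
$$
e^{-C|z|}\le\omega(\tau_zs)/\omega(s)\le e^{C|z|}. \tag{7.5}
$$
Define $U_zv(s)=(\omega v)(\tau_zs)/\omega(s)$. The measure $ds/\omega(s)$ is invariant under $\tau_z$, so $\|U_zv\|\le e^{C|z|}\|v\|$. A change of variables gives $G_bv=\mathsf E\,U_Zv$ with $Z\sim\mathcal N_d(0,bI)$. In particular, the $G_b$ are uniformly bounded on $L^2$.

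The operators $U_z$ form a group. Its generator in the direction $\zeta_i$ is
$$
H_iv=V_iv+\{1-(d+1)s_i\}v=\sum_j\partial_{ij}(s_is_jv),\qquad V_i=\sum_js_is_j\partial_{ij}.
$$
For $g$ smooth in the interior of $\mathcal S_d$, Taylor's formula and $\mathsf EZ=0$ give
$$
G_bg-g=\mathsf E\int_0^1(1-t)\,U_{tZ}\Big(\sum_{i\le d}(A^{-1}Z)_iH_i\Big)^2g\;dt .
$$
Since $\mathsf E|Z|^2e^{C|Z|}\ll b$, we obtain
$$
\|G_bg-g\|\ll b\max_{i,j}\|H_iH_jg\|. \tag{7.6}
$$

On polynomials, the adjoint of $H_i$ is $-V_i$, and both operators raise the degree by at most one. Thus $H_i$ maps $\mathcal V_k$ into $\mathcal V_{k-1}\oplus\mathcal V_k\oplus\mathcal V_{k+1}$. By (7.1), $\|H_ig\|\ll(k+1)\|g\|$ on $\Pi_k$. The functions $H_iH_jP_kg$ and $H_iH_jP_lg$ are orthogonal when $|k-l|>4$. For every polynomial $g$, it follows that
$$
\|H_iH_jg\|^2\ll\sum_k(k+1)^4\|P_kg\|^2\ll\|\Lambda g\|^2+\|g\|^2 .
$$
Take $g=P_{\le k}f$, where $k$ is the largest integer with $b\lambda_k\le1$. Then
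$$
\|G_bf-f\|\ll\|P_{>k}f\|+b\|\Lambda g\|+b\|f\|\ll\Omega(f,b)+b\|f\|.
$$

For the lower bound, choose $u\ne0$ so small that $\chi(s)=\cos(u^\top T(s))$ satisfies $\langle\chi,f\rangle\ge1/2$. Then
$$
\|\chi\|\,\|f-G_bf\|\ge\langle\chi,f-G_bf\rangle=(1-e^{-b|u|^2/2})\langle\chi,f\rangle\ge c\,b ,
$$
with $c>0$ depending on $u$. $\square$

### 7.4. Proof of Proposition 4.4

Lemma 8.7 applies by Proposition 4.3, and it gives the first claim.

We next estimate $\ell$. By symmetry, it suffices to bound the integral over the region $s_1\le\dots\le s_{d+1}$. There $s_{d+1}\ge1/(d+1)$, and $\omega\ge1/t$ forces every $s_i\ge1/t$. So for every bounded density,
$$
\ell(t)\ll(\log t)^d,\qquad t\to\infty. \tag{7.7}
$$

Suppose that $f$ is Hölder continuous of order $\alpha\in(0,1]$, and write $m=m(f)$. If $m<d$, then $f$ vanishes at the point obtained by moving the mass of $s_1,\dots,s_{m+1}$ to $s_{d+1}$. Hence
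$$
f(s)\ll s_{m+1}^{\alpha}\le(s_{m+1}\cdots s_d)^{\alpha/d},
$$
which gives $\ell(t)\ll(\log t)^m$. For $m=d$, this bound is (7.7).

Conversely, $f$ is bounded below near some point with exactly $m$ zero coordinates. Integrating each of those coordinates from $t^{-1/d}$ to a small constant, times a suitable constant at the lower limit, gives $\ell(t)\gg(\log t)^m$. Thus $\ell(n^{1/(d+4)})\asymp\ell(n^2)\asymp(\log n)^m$.

If also $\|G_bf-f\|\ll b$, Lemma 8.7 shows that
$$
I_n^{\rm lr}\asymp_{\mathsf P}\inf_b\{b^2+(\log n)^mn^{-1}b^{-d/2}\}\asymp\{n^{-1}(\log n)^m\}^{4/(d+4)}.\qquad\square
$$

### 7.5. Proof of Theorem 4.5

(a) Choose $b_n$ with $\Omega(f,b_n)^2+n^{-1}b_n^{-d/2}\le2R_n(f)$. Write $\ell=\ell(n^2)$, which is at least $1$ for large $n$, and set
$$
b_n'=\min\{1,\ell^{2/(d+4)}b_n\}.
$$
Since $f$ is not uniform, Proposition 4.3 and (2.1) give
$$
\|G_{b_n'}f-f\|^2\ll\Omega(f,b_n')^2\le\ell^{4/(d+4)}\,\Omega(f,b_n)^2 .
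$$
If $b_n'<1$, then $\ell\, n^{-1}(b_n')^{-d/2}=\ell^{4/(d+4)}n^{-1}b_n^{-d/2}$. If $b_n'=1$, this term is $\ell/n\ll r_n^2\ll R_n(f)$. Proposition 4.4 therefore gives
$$
\|\hat f^{\rm lr}_{b_n'}-f\|^2=O_{\mathsf P}\big(\ell^{4/(d+4)}R_n(f)\big).
$$
Theorem 4.2 and (7.7) complete the proof of (a).

(b) For $f\in\mathcal H$, Proposition 4.3 gives $\|G_bf-f\|\ll b$. The claim follows from Proposition 4.4 and Theorem 4.2. $\square$

### 7.6. Proof of Theorem 4.6

Each component of $f$ is a positive multiple of $v(s)=\prod_is_i^{a_i}$ with all $a_i\ge0$. So $f$ is Hölder continuous, and $m(f)$ is as stated. We have
$$
H_iv=\{a_i+1-(\textstyle\sum_ja_j+d+1)s_i\}\,v,
$$
so $H_iH_jv$ is bounded. By (7.6), $\|G_bf-f\|\ll b$, and Proposition 4.4 gives the order of $I_n^{\rm lr}$.

For the Dirichlet operator,
$$
D_bv(s)=\frac{\Gamma(N+d+1)}{\Gamma(N+d+1+\sum_ia_i)}\prod_i\frac{\Gamma(Ns_i+1+a_i)}{\Gamma(Ns_i+1)} .
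$$
The digamma function $\Psi$ satisfies $\log(x-1/2)\le\Psi(x)\le\log x$ for $x\ge1$. Consequently,
$$
\prod_i(s_i+b/2)^{a_i}-Cb\le D_bv(s)\le\prod_i(s_i+Cb)^{a_i}+Cb .
$$
With $\bar a=\min(a,1)$, this implies $|D_bf-f|\ll b\sum_i(s_i+b)^{\bar a-1}$.

It also implies $D_bv-v\ge-Cb$ for every component. Take a component and an index $i$ with $a_i=a$. On the region where $s_j\ge1/(2d+2)$ for all $j\neq i$, we get
$$
D_bf-f\ge c\,b(s_i+b)^{\bar a-1}-Cb .
$$
Since $\|D_bf-f\|\gg b$ by Theorem 4.1, the term $Cb$ can be absorbed. Hence
$$
\Omega(f,b)^2\asymp\|D_bf-f\|^2\asymp b^2\int_0^1(x+b)^{2\bar a-2}dx\asymp
\begin{cases}b^{2a+1},&a<1/2,\\ b^2\log(e/b),&a=1/2,\\ b^2,&a>1/2.\end{cases}
$$
Minimizing over $b$ in Theorem 4.2 gives the three rates. $\square$

## 8. Technical lemmas

The first lemma is of a kind that is standard in polynomial approximation. We include its short proof.

**Lemma 8.1.** *For every polynomial $g$, $\|\partial_{ij}g\|\ll\|\Lambda g\|$. In particular, $\|\partial_{ij}g\|\ll k^2\|g\|$ on $\Pi_k$.*

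*Proof.* Each $\Lambda_{ij}$ is symmetric, is nonnegative and preserves every $\Pi_k$. It therefore preserves $\mathcal V_k$, where it is at most $\Lambda=\lambda_k$. Thus $\|\Lambda_{ij}g\|\le\|\Lambda g\|$.

On a chord parallel to $e_i-e_j$, put $u=s_i/(s_i+s_j)$ and $w=u(1-u)\partial_ug$. Then $w$ vanishes at both ends, and
$$
\Lambda_{ij}g=-\partial_uw,\qquad (s_i+s_j)\partial_{ij}g=\frac wu+\frac w{1-u}.
$$
Hardy's inequality on each chord gives $\|(s_i+s_j)\partial_{ij}g\|\le4\|\Lambda_{ij}g\|$. To conclude, write $\partial_{ij}=\sum_rs_r(\partial_{ir}-\partial_{jr})$. $\square$

The next two lemmas give the contraction estimate.

**Lemma 8.2.** *For $y$ in the interior of $\mathcal S_d$ and $b\in(0,1]$,*
$$
\int\kappa_b(s,y)\,ds\le c_b:=\prod_{j=1}^d(1+jb)\le1+(d+1)!\,b .
$$
*Consequently, $\|D_bv\|^2\le\int D_b(v^2)\le c_b\|v\|^2$.*

*Proof.* The neo-classical inequality [12] states that, for $\alpha\in(0,1]$, $r\in\mathbb N$ and $x,x'\ge0$,
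$$
\alpha\sum_{j=0}^r\frac{\Gamma(\alpha r+1)}{\Gamma(\alpha j+1)\Gamma(\alpha(r-j)+1)}\,x^{\alpha j}x'^{\,\alpha(r-j)}\le(x+x')^{\alpha r}.
$$
Put $E_x(t)=x^t/\Gamma(t+1)$ for $t\geq0$. Taking $\alpha=t/r$ and letting $r\to\infty$ gives
$$
(E_x*E_{x'})(t)=\int_0^tE_x(u)E_{x'}(t-u)\,du\le E_{x+x'}(t).
$$
Since $\kappa_b(s,y)=\Gamma(N+d+1)\prod_iE_{y_i}(Ns_i)$, iteration yields
$$
\int\kappa_b(s,y)\,ds=\frac{\Gamma(N+d+1)}{N^d}\,(E_{y_1}*\cdots*E_{y_{d+1}})(N)\le\frac{\Gamma(N+d+1)}{N^d\,\Gamma(N+1)}=c_b .
$$
The bound on $c_b$ follows from its convexity in $b$. The last claim follows from Jensen's inequality and Fubini's theorem. $\square$

**Lemma 8.3.** *For all $v\in L^2$ and $k\ge0$,*
$$
\|P_{>k}D_bv\|^2\le\frac{c_b}{1+b\lambda_{k+1}}\,\|v\|^2 .
$$

*Proof.* By density, we may take $v$ to be a polynomial. Put $u=D_bv$, fix an interior point $s$, and let $\xi$ have density $\kappa_b(s,\cdot)$. For $t\in\mathbb R^{d+1}$ with $\sum_it_i=0$,
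$$
\partial_tu(s)=\mathsf{Cov}\Big(v(\xi),\,N\sum_it_i\log\xi_i\Big).
$$
Writing $\xi$ as a normalized vector of independent gamma variables gives
$$
\mathsf{Var}\Big(\sum_it_i\log\xi_i\Big)=\sum_it_i^2\,\Psi'(Ns_i+1)\le\sum_i\frac{t_i^2}{Ns_i}.
$$
Choose $t_i=\sum_js_is_j\partial_{ij}u$. Then both $\partial_tu$ and $\sum_it_i^2/s_i$ equal $\sum_{i<j}s_is_j(\partial_{ij}u)^2$. By the Cauchy–Schwarz inequality,
$$
b\sum_{i<j}s_is_j(\partial_{ij}u)^2\le\mathsf{Var}\,v(\xi)=D_b(v^2)-u^2 .
$$
Integrating in $s$ and using Lemma 8.2, we get $\|u\|^2+b\langle\Lambda u,u\rangle\le c_b\|v\|^2$. The left side is $\sum_j(1+b\lambda_j)\|P_ju\|^2$, which proves the claim. $\square$

The following two lemmas control the low degrees.

**Lemma 8.4.** *For every polynomial $g$, $\|Lg\|\asymp\|\Lambda g\|$.*

*Proof.* The upper bound follows from Lemma 8.1. For the lower bound, use $\partial_{ij}B=B\partial_{ij}-(d+1)\partial_{ij}$. With $q_{ij}=(\partial_{ij}g)^2$, this gives
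$$
\langle\Lambda g,Bg\rangle=\sum_{i<j}\int s_is_j\big\{\tfrac12Bq_{ij}-(d+1)q_{ij}\big\}.
$$
The field $B$ points inward on every face and has divergence $-d(d+1)$. Also, $B(s_is_j)=s_i+s_j-2(d+1)s_is_j$. By the divergence theorem,
$$
\int s_is_jBq_{ij}\le\{2(d+1)+d(d+1)\}\int s_is_jq_{ij}.
$$
Hence $\langle\Lambda g,Bg\rangle\le\tfrac12d(d+1)\langle\Lambda g,g\rangle$.

Apply this to $g'=P_{>d}\,g$. Since $\lambda_{d+1}\ge d(d+1)$, we have $d(d+1)\langle\Lambda g',g'\rangle\le\|\Lambda g'\|^2$. Moreover, $L$ preserves $\Pi_d$, which is orthogonal to $\Lambda g'$. Therefore
$$
\langle\Lambda g',-Lg\rangle=\langle\Lambda g',-Lg'\rangle\ge\tfrac14\|\Lambda g'\|^2,
$$
and so $\|\Lambda g'\|\le4\|Lg\|$. It follows that $\|LP_{\le d}\,g\|\le\|Lg\|+\|Lg'\|\ll\|Lg\|$. On the finite-dimensional space $\Pi_d$, the operators $L$ and $\Lambda$ have the same kernel by (7.2). Thus $\|\Lambda P_{\le d}\,g\|\ll\|Lg\|$ as well. $\square$

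**Lemma 8.5.** *There is $\eta_0\in(0,1]$, depending only on $d$, such that for $k\ge1$, $k\sqrt b\le\eta_0$ and $g\in\Pi_k$,*
$$
\|D_bg-g-bLg\|\ll(k\sqrt b)\,b\|\Lambda g\|.
$$

*Proof.* Let $\xi$ have density $\kappa_b(s,\cdot)$, and let $\mu_i=\mathsf E\xi_i=s_i+O(b)$. Integration by parts for the beta law gives, for smooth $\phi$,
$$
\mathsf E[(\xi_i-\mu_i)\phi(\xi_i)]=\frac{\mathsf E[\xi_i(1-\xi_i)\phi'(\xi_i)]}{N+d+1}.
$$
For even $r$, take $\phi(x)=(x-\mu_i)^{r-1}$ and put $M_r=(\mathsf E|\xi_i-\mu_i|^r)^{1/r}$. Hölder's inequality yields $M_r^2\le rb(\mu_i+M_r)$. Hence, for all $r\ge1$,
$$
(\mathsf E|\xi_i-s_i|^r)^{1/r}\ll r(\sqrt{bs_i}+b).
$$
Now $\xi-s=\sum_{i<j}c_{ij}(e_i-e_j)$, where $c_{ij}=(\xi_i-s_i)s_j-(\xi_j-s_j)s_i$. These coefficients satisfy
$$
(\mathsf E|c_{ij}|^r)^{1/r}\ll r\sqrt b\,(\sqrt{s_is_j}+\sqrt b).
$$

Expand $g(\xi)$ in its finite Taylor series at $s$. By Hölder's inequality and $r^r\le e^rr!$, the expectation of the term of order $r\le k$ is at most, in absolute value,
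$$
(C\sqrt b)^r\sum_{i_1<j_1,\dots,i_r<j_r}\ \prod_{q=1}^r\big(\sqrt{s_{i_q}s_{j_q}}+\sqrt b\big)\ \big|\partial_{i_1j_1}\cdots\partial_{i_rj_r}g(s)\big| .
$$
Multiply out the product and take $L^2$ norms. The derivatives commute, so we may first apply those paired with $\sqrt b$. By Lemma 8.1, each of them costs a factor $C\sqrt b\,k^2\le Ck$. Each remaining derivative costs a factor $Ck$, by (7.1) with $|\beta|\le2k$. The term of order $r$ thus has norm at most $(C_1k\sqrt b)^r\|g\|$. With $\eta_0=\min\{1,1/(2C_1)\}$, the terms with $r\ge3$ sum to $O((k\sqrt b)^3\|g\|)$.

Uniformly in $s$, the first two moments are
$$
\mathsf E(\xi_i-s_i)=b\{1-(d+1)s_i\}+O(b^2),\qquad \mathsf E(\xi_i-s_i)(\xi_j-s_j)=bs_i(\mathbf 1_{i=j}-s_j)+O(b^2).
$$
The terms of orders one and two therefore sum to $bLg$, up to an error of norm $O(b^2k^4\|g\|)$ by Lemma 8.1. This proves
$$
\|D_bg-g-bLg\|\ll(k\sqrt b)^3\|g\|.
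$$

Finally, apply this bound to each block $g_j=\sum_{2^j\le l<2^{j+1}}P_lg$. Its degree is at most $\min(k,2^{j+1})$, and $\|g_j\|\le4^{-j}\|\Lambda g\|$. Constants contribute nothing. Summing over $2^j\le k$ gives the result. $\square$

The last two lemmas treat both estimators together. Below, $\mathcal K_b$ denotes either kernel, and also the corresponding operator.

**Lemma 8.6.** *The following bounds hold uniformly in $b\in(0,1]$.*

*(a) $\int\mathcal K_b(s,y)\,dy\ll1$ and $\int\mathcal K_b(s,y)\,ds\ll1$. Hence $\mathcal K_b$ and its adjoint are uniformly bounded on $L^2$ and on $L^\infty$.*

*(b) $\kappa_b(s,y)\ll b^{-d/2}\omega(s)^{-1/2}$. If $\omega(y)\ge\theta>0$, then*
$$
\int_{\{\omega\ge\theta/2\}}\kappa_b(s,y)^2ds\ge c_\theta\, b^{-d/2}.
$$

*(c) $\gamma_b(s,y)\ll b^{-d/2}/\omega(s)$. For a constant $c_0>0$,*
$$
\int\gamma_b(s,y)^2ds\asymp\int_{\{\omega\ge c_0\omega(y)\}}\gamma_b(s,y)^2ds\asymp b^{-d/2}/\omega(y).
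$$

*(d) There is $J_0=J_0(d)$ such that $\|\partial_b\mathcal K_b(\cdot,y)\|\ll n^{J_0}$ whenever $b\ge n^{-6}$ and $\omega(y)\ge n^{-2}$.*

*Proof.* Part (a) follows from Lemma 8.2 and (7.5), together with Schur's test.

For (b), Stirling's formula gives $\Gamma(x+1)\asymp(x+1)^{1/2}(x/e)^x$ for $x\ge0$. Thus
$$
\kappa_b(s,y)\asymp N^{d+1/2}\prod_i(Ns_i+1)^{-1/2}\exp\Big\{-N\sum_is_i\log(s_i/y_i)\Big\}. \tag{8.1}
$$
The sum in the exponent lies between $0$ and $\sum_i(s_i-y_i)^2/y_i$. Its nonnegativity gives the upper bound. For the lower bound, integrate over a ball centered at $y$ whose radius is a small multiple of $\sqrt b$, the multiple depending on $\theta$.

The first bound in (c) is immediate. For the others, use (7.5) and
$$
\int\gamma_b(s,y)^2ds=|\det A|\int\frac{\varphi_b(z)^2}{\omega(\tau_zy)}\,dz,
$$
restricting to $|z|\le\sqrt b$ for the lower bound.

The same computation with $\partial_b\varphi_b$ gives $\|\partial_b\gamma_b(\cdot,y)\|^2\ll b^{-2-d/2}/\omega(y)$. For the Dirichlet kernel, (8.1) gives $\kappa_b\ll N^{d+1/2}$, and
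$$
|\partial_N\log\kappa_b|=\Big|\Psi(N+d+1)-\sum_is_i\Psi(Ns_i+1)+\sum_is_i\log y_i\Big|\ll\log(2N)+|\log\omega(y)|.
$$
This proves (d). $\square$

We use Talagrand's inequality in the form given by Massart [13, Theorem 4]. Let
$$
Z=\sup_{\phi\in\mathcal F}\Big|\sum_i\{\phi(\xi_i)-\mathsf E\phi(\xi_i)\}\Big|,
$$
where the $\xi_i$ are independent and $\mathcal F$ is countable. Suppose that $|\phi|\le u$ and $\sum_i\mathsf{Var}\,\phi(\xi_i)\le\sigma^2$ for all $\phi\in\mathcal F$. There is a universal constant $C$ such that, for $x>0$, each of the events
$$
Z\ge2\,\mathsf EZ+C(\sigma\sqrt x+ux),\qquad Z\le\tfrac12\mathsf EZ-C(\sigma\sqrt x+ux)
$$
has probability at most $e^{-x}$. Integrating the first bound gives $(\mathsf EZ^2)^{1/2}\le2\,\mathsf EZ+C'(\sigma+u)$. Hence, for $x\ge1$,
$$
\mathsf P\big\{Z\ge\tfrac14(\mathsf EZ^2)^{1/2}-C''(\sigma\sqrt x+ux)\big\}\ge1-e^{-x}. \tag{8.2}
$$

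**Lemma 8.7.** *Suppose that (A1)–(A3) hold and that $\|\mathcal K_bf-f\|\gg b$ on $(0,1]$. For the Dirichlet estimator, put $\ell_n^-=\ell_n^+=1$. For the log-ratio estimator, put $\ell_n^-=\ell(n^{1/(d+4)})$ and $\ell_n^+=\ell(n^2)$. Define*
$$
F_n^\pm(b)=\|\mathcal K_bf-f\|^2+\ell_n^\pm\,n^{-1}b^{-d/2}.
$$
*Then $\|\hat f_{b_n}-f\|^2=O_{\mathsf P}(F_n^+(b_n))$ for every deterministic sequence $b_n\in(0,1]$, and*
$$
\inf_bF_n^-(b)=O_{\mathsf P}\big(\inf_b\|\hat f_b-f\|^2\big).
$$

*Proof.* For large $n$ we have $\ell_n^\pm\ge1$, so $F_n^\pm(b)\gg b^2+n^{-1}b^{-d/2}\gg r_n^2$.

*Step 1: conditioning.* Given $\mathcal X_n$, the weights are fixed. By the MAR condition, the $Y_i$ are then independent with densities $f(\cdot\mid X_i)$. The conditional mean of $\hat f_b$ is $\mathcal K_bf_n$, where
$$
f_n=n^{-1}\sum_iW_if(\cdot\mid X_i).
$$
The functions $\delta_if(\cdot\mid X_i)/\pi(X_i)$ are independent and bounded, with mean $f$. Together with (A3), this gives $\|f_n-f\|=O_{\mathsf P}(r_n)$. It therefore suffices to work, for each fixed $M$, on the $\mathcal X_n$-measurable event
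$$
\{\max_iW_i\le M,\ \|f_n-f\|\le Mr_n\}.
$$
Constants may now depend on $M$.

Since $\omega^{-3/4}$ is integrable, the set $\{\omega<n^{-2}\}$ has measure $O(n^{-3/2})$. So with probability tending to one, all $\omega(Y_i)\ge n^{-2}$.

*Step 2: upper bound.* The conditional bias has norm at most $\|\mathcal K_bf-f\|+Cr_n$. For the Dirichlet estimator, Lemma 8.6(b) bounds the integrated conditional variance by
$$
Cn^{-1}b^{-d/2}\int\omega^{-1/2}\ll n^{-1}b^{-d/2}.
$$

For the log-ratio estimator, delete the terms with $\omega(Y_i)<n^{-2}$. With probability tending to one, this does not change the estimator. It changes the conditional mean by $O(n^{-3/4})$ in norm. By Lemma 8.6(c), the integrated conditional variance is then at most
$$
Cn^{-2}b^{-d/2}\sum_i\int_{\{\omega\ge n^{-2}\}}\frac{f(y\mid X_i)}{\omega(y)}\,dy,
$$
whose expectation is $C\ell(n^2)n^{-1}b^{-d/2}$. Markov's inequality gives the first claim.

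*Step 3: reduction to a grid.* Fix $\theta>0$ with $\int_{\{\omega\ge\theta\}}f\ge1/2$. With probability tending to one, some $i$ has $\delta_i=1$ and $\omega(Y_i)\ge\theta$. All terms of $\hat f_b$ are nonnegative and this $W_i$ is at least $1$. By Lemma 8.6(b)–(c),
$$
\|\hat f_b\|^2\gg n^{-2}b^{-d/2}\ge n\qquad\text{for all } b\le n^{-6}.
$$
Let $\mathcal B_n$ be a grid of mesh $n^{-J}$ in $[n^{-6},1]$, with $J=J_0+2$. By Lemma 8.6(d), with probability tending to one,
$$
\inf_{0<b\le1}\|\hat f_b-f\|\ge\min\Big\{1,\ \min_{b\in\mathcal B_n}\|\hat f_b-f\|-n^{-1}\Big\}. \tag{8.3}
$$
Put $x=(J+1)\log n$. An inequality that holds for each $b$ with conditional probability at least $1-e^{-x}$ holds on all of $\mathcal B_n$ with probability tending to one.

*Step 4: the error dominates the bias.* Let $\beta_b=\mathcal K_bf_n-f$ and $\nu_b=\hat f_b-\mathcal K_bf_n$. The function $\beta_b$ is uniformly bounded. The quantity $\langle\nu_b,\beta_b\rangle$ is the centered average of the variables $W_i(\mathcal K_b^*\beta_b)(Y_i)$. By Lemma 8.6(a), these are bounded and have conditional variances $O(\|\beta_b\|^2)$. Bernstein's inequality gives, with conditional probability at least $1-e^{-x}$,
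$$
\|\hat f_b-f\|\,\|\beta_b\|\ge\|\beta_b\|^2-C\|\beta_b\|\sqrt{x/n}-Cx/n .
$$
Treating the case $\|\beta_b\|\le\sqrt{x/n}$ separately, we obtain
$$
\|\hat f_b-f\|\ge\|\beta_b\|-C\sqrt{x/n}\ge\|\mathcal K_bf-f\|-C_2r_n. \tag{8.4}
$$

*Step 5: the error dominates the noise.* In the Dirichlet case, put $t_n=1/\theta$ and $\mathcal S'=\{\omega\ge\theta/2\}$. In the log-ratio case, put $t_n=n^{1/(d+4)}$ and $\mathcal S'=\{\omega\ge c_0/t_n\}$. Write $\|\cdot\|'$ for the norm of $L^2(\mathcal S')$, and let $Z=\|\nu_b\|'$.

We have $W_i^2\ge W_i$ and $\|\mathcal K_bf(\cdot\mid X_i)\|\ll1$. Hence
$$
\mathsf E[Z^2\mid\mathcal X_n]\ge\frac1n\int\big(\|\mathcal K_b(\cdot,y)\|'\big)^2f_n(y)\,dy-\frac Cn\ge\frac{c\,\ell_n^-}{nb^{d/2}}-\frac Cn .
$$
For the second inequality, restrict the integral to $\{\omega\ge1/t_n\}$ and apply Lemma 8.6(b)–(c). Replacing $f_n$ by $f$ is harmless because $t_n\|f_n-f\|\to0$.

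Apply (8.2) conditionally to the pairs $(W_i,Y_i)$ and the functions
$$
(w,y)\mapsto n^{-1}w\,\langle\phi,\mathcal K_b(\cdot,y)\rangle,\qquad 0\le w\le M,
$$
where $\phi$ ranges over a countable dense subset of the unit ball of $L^2(\mathcal S')$. Lemma 8.6 gives $\sigma^2\ll1/n$ and $u\ll n^{-1}t_n^{1/2}b^{-d/4}$. Put $v_b=(\ell_n^-n^{-1}b^{-d/2})^{1/2}$. Since $t_nx^2/n\to0$, we have $ux=o(v_b)$ uniformly in $b$. Therefore
$$
\|\nu_b\|\ge Z\ge cv_b-C\sqrt{x/n}
$$
with conditional probability at least $1-e^{-x}$. Adding $\|\hat f_b-f\|\ge\|\nu_b\|-\|\beta_b\|$ to the first inequality in (8.4) gives
$$
2\|\hat f_b-f\|\ge cv_b-C\sqrt{x/n}. \tag{8.5}
$$

*Step 6: conclusion.* Note that $\sqrt{x/n}=o(r_n)$. Let $b\in\mathcal B_n$.

If $\|\mathcal K_bf-f\|\ge2C_2r_n$, then (8.4) gives $\|\hat f_b-f\|\ge\frac12\|\mathcal K_bf-f\|\ge C_2r_n$. The remainder in (8.5) can then be absorbed, so $\|\hat f_b-f\|\gg v_b$ as well.

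Otherwise $b\ll\|\mathcal K_bf-f\|\ll r_n$, which implies $v_b\gg r_n\gg\|\mathcal K_bf-f\|$. Again (8.5) gives $\|\hat f_b-f\|\gg v_b$.

In both cases $\|\hat f_b-f\|^2\gg F_n^-(b)$. Since $r_n^2\ll\inf_bF_n^-(b)\ll1$, the second claim follows from (8.3). $\square$

## References

1. J. Aitchison and I. J. Lauder. Kernel density estimation for compositional data. *J. R. Stat. Soc. Ser. C* 34 (1985), 129–137.
2. S. Baraket, H. Daayeb, S. Khardani, G. Lyu and F. Ouimet. Dirichlet kernel density estimation on the simplex with missing data. arXiv:2603.07447 (2026).
3. K. Bertin, C. Genest, N. Klutchnikoff and F. Ouimet. Minimax properties of Dirichlet kernel density estimators. *J. Multivariate Anal.* 195 (2023), 105158.
4. K. Bertin and N. Klutchnikoff. Minimax properties of beta kernel estimators. *J. Statist. Plann. Inference* 141 (2011), 2287–2297.
5. J. E. Chacón, G. Mateu-Figueras and J. A. Martín-Fernández. Gaussian kernels for density estimation with compositional data. *Comput. Geosci.* 37 (2011), 702–711.
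6. S. X. Chen. Beta kernel estimators for density functions. *Comput. Statist. Data Anal.* 31 (1999), 131–145.
7. W. Chen, Z. Ditzian and K. Ivanov. Strong converse inequality for the Bernstein–Durrmeyer operator. *J. Approx. Theory* 75 (1993), 25–43.
8. Z. Ditzian and K. G. Ivanov. Strong converse inequalities. *J. Anal. Math.* 61 (1993), 61–111.
9. B. R. Draganov. Strong converse inequalities for the weighted multivariate Bernstein–Durrmeyer operator on the simplex via multipliers. *Annuaire Univ. Sofia Fac. Math. Inform.* 105 (2018), 55–73.
10. C. F. Dunkl and Y. Xu. *Orthogonal Polynomials of Several Variables*, 2nd ed. Cambridge University Press, 2014.
11. G. Geenens. Probit transformation for kernel density estimation on the unit interval. *J. Amer. Statist. Assoc.* 109 (2014), 346–358.
12. K. Hara and M. Hino. Fractional order Taylor's series and the neo-classical inequality. *Bull. Lond. Math. Soc.* 42 (2010), 467–477.
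13. P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28 (2000), 863–884.
14. F. Ouimet and R. Tolosana-Delgado. Asymptotic properties of Dirichlet kernel density estimators. *J. Multivariate Anal.* 187 (2022), 104832.
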